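\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Zp}{\mathbb{Z}_+}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ai}{\operatorname{Ai}}

\title{Batching with Abandonment Without Regularization:\\ Threshold Optimality and a Risk-Averse Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Pang (2026) proved threshold optimality for a batching problem with Bernoulli arrivals and independent abandonment. Under risk aversion, their result concerns a surrogate in which an adversary's likelihood ratio is capped. We solve the original entropic problem. For every risk parameter and discount factor, and for i.i.d.\ arrivals with finite positive mean (and an exponential moment under risk seeking), a threshold policy is optimal. The threshold is constant if the problem is undiscounted or risk neutral, and is monotone in time otherwise.

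We then locate the undiscounted threshold up to a bounded error as the abandonment probability $p$ and the holding cost vanish proportionally. Under risk aversion there is a critical per-item reward. Below it, the threshold is the one-step break-even level plus a random-walk constant, rounded up. Above it, the threshold no longer depends on the reward, up to a bounded error, and it has a correction of order $p^{-1/3}$ given by the first zero of the Airy function. In the same regime, with Bernoulli arrivals, every fixed cap inflates the threshold by at least a constant factor. At or above the critical reward, the capped policy has entropic value $-\infty$ for all small $p$.
\end{abstract}

\section{Introduction}

Consolidated shipments, pooled blood products and aggregated data packets share one feature: the units being collected can be lost while the batch is forming. A planner who waits collects more units, but pays to hold them and may see some expire. When the losses are random, the right batch size depends on the planner's attitude to risk.

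\citet{WP} model this decision as an optimal stopping problem. At most one item arrives per period, and each waiting item abandons with probability $p$. Their main result is that a threshold policy is optimal under three criteria: discounted expected reward, the undiscounted risk-seeking entropic criterion, and an undiscounted \emph{regularized} risk-averse criterion. The last is a game against an adversary whose likelihood ratio is capped at $\kappa$. They leave the risk-averse entropic problem itself unsolved and use the limit $\kappa\to\infty$ only formally. Their thresholds are computed by recursion or value iteration.

Two obstacles stand in the way of a full solution. First, under risk aversion the exponentiated costs exceed one, so the Bellman operator is not a contraction in the usual sense, and a threshold policy can have value $-\infty$. Second, when several items may arrive together, the inventory overshoots the threshold and the first-passage decomposition of \citet{WP} is lost.

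Our first result removes the cap, the restriction to Bernoulli arrivals, and the profitability assumption of \citet{WP} (Theorem~\ref{thm:main}). It holds for every risk parameter and every discount factor. The arrivals need a finite positive mean and, under risk seeking, the exponential moment that makes the one-period value finite. When discounting and risk sensitivity are both present, the threshold moves monotonically in time. In the undiscounted risk-averse case, the Bellman equation has exactly one real-valued solution, with no growth condition.

Our second result says where the threshold is (Theorem~\ref{thm:asym}). We take the undiscounted problem and let $p\downarrow0$ with the holding cost proportional to $p$, which keeps the expected lifetime holding cost of an item fixed. Let $\beta$ be the per-item reward. There is an explicit critical reward $b^*$, finite exactly under risk aversion, such that the optimal threshold is
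\[
\theta^*=\begin{cases}
\lceil \ell(\beta)+m+o(1)\rceil, & \beta<b^*,\\
\ell(b^*)+(1.018\ldots)\,L+O(1), & \beta=b^*,\\
\ell(b^*)+(2.338\ldots)\,L+O(1), & \beta>b^*.
\end{cases}
\]
Here $\ell(b)$, of order $1/p$, is the one-step break-even level at reward $b$. The constant $m$ is the expected depth of the minimum of a random walk, and $L$ is an explicit multiple of $p^{-1/3}$. Thus a larger reward eventually ceases to induce a risk-averse planner to collect more. We also obtain the crossover near $b^*$, again with bounded error.

Our third result measures the effect of the cap in the undiscounted Bernoulli model (Theorem~\ref{thm:cap}). For a fixed instance, a sufficiently large cap gives the exact solution. For a fixed cap in the regime above, the surrogate threshold is too large by at least a constant factor. If $\beta\ge b^*$ and $p$ is small, its entropic value is $-\infty$ from every state at which it does not stop at once.

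\subsection{Literature Review}

\noindent{\it Batching with Abandonment.}
Threshold rules for dispatching and batch service go back to \citet{Ross} and \citet{DS}. \citet{LBNS} allow impatient jobs under an average-cost criterion. The closest work is \citet{WP}. We take from it the model, the coupling that adds one item to the buffer, and the exponentiated forward recursion that it uses under risk seeking. Its appendix also gives a moving threshold for the discounted risk-seeking problem with Bernoulli arrivals.

\noindent{\it Optimal Stopping and Ladder Variables.}
\citet{CI} and \citet{CS} locate thresholds in expected-reward problems by comparing immediate stopping with stopping at the next ascending ladder time. They assume an integrable supremum of the reward and a sign or monotonicity condition on this comparison. We use the same comparison, and prove its sign pattern for the present model under the entropic criterion. Thresholds given by the expected extremum of a random walk go back to \citet{DLT}. \citet{Fin} finds asymptotically optimal thresholds for discounted autoregressive schemes.

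\noindent{\it Risk-Sensitive Stopping.}
Discounting the risk parameter is a standard device \citep{CSo}; see \citet{BPS} for recent results on finite state spaces. \citet{BR} show in their setting that a more risk-averse agent stops no later. \citet{JS} show that a risk-sensitive Bellman equation with unbounded terminal cost can have several solutions, so uniqueness here needs an argument specific to the model.

\noindent{\it Area-Tilted Random Walks.}
Cube-root scales and Airy functions are known to govern random walks that are weighted by their area and confined by a wall \citep{FS,ISV}. After a change of measure, our risk-averse problem has this form locally. We do not use those limit theorems. Our chain is spatially inhomogeneous, the wall is a free boundary, and we need its position to bounded error. We obtain this from explicit sub- and supersolutions.

\subsection{Organization of the Paper}
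Section~\ref{sec:model} gives the model and the three theorems. Section~\ref{sec:num} evaluates the formulas at the calibration of \citet{WP}. Sections~\ref{sec:p1}--\ref{sec:p3} contain the proofs, and Section~\ref{sec:end} concludes. The supporting lemmas are proved in the Appendix.

\section{Model and Results}\label{sec:model}

\subsection{Problem Formulation}

\noindent{\it State dynamics.}
The inventory takes values in $\Zp=\{0,1,\dots\}$ and satisfies
\[
X_{t+1}=X_t-A_t+D_t .
\]
The arrivals $D_t$ are i.i.d.\ copies of a $\Zp$-valued variable $D$. In period $t$, each of the $X_t$ items present abandons with probability $p\in(0,1)$, independently of everything else, and $A_t$ is the number that do. Write $A(x)$ for a $\operatorname{Binomial}(x,p)$ variable independent of $D$, and set $\hat X_x:=x-A(x)+D$. By \emph{Bernoulli arrivals} we mean $D\sim\operatorname{Bernoulli}(q)$ with $0<q<1$.

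\noindent{\it Rewards and policies.}
Fix a discount factor $\delta\in(0,1]$ and four positive constants: the stopping cost $\alpha$, the per-item reward $\beta$, the holding cost $c$ and the abandonment penalty $\gamma$. With $S(x):=\beta x-\alpha$, stopping at time $t$ yields
\[
R_t:=\delta^tS(X_t)-\mathcal C_t,\qquad \mathcal C_t:=\sum_{s<t}\delta^s(cX_s+\delta\gamma A_s).
\]
An admissible rule is an almost surely finite stopping time for $\mathcal F_t:=\sigma(A_s,D_s:s<t)$. The threshold rules are $\tau_\theta:=\inf\{t\ge0:X_t\ge\theta\}$.

\noindent{\it The optimization problem.}
Let $\rho_\eta(Z):=\eta^{-1}\log\E e^{\eta Z}$ for $\eta\neq0$, and $\rho_0(Z):=\E Z$. This functional is monotone in $Z$, commutes with the addition of constants, and is nondecreasing in $\eta$. Risk aversion corresponds to $\eta<0$. For $X_0=x$, define
\[
J_\eta(x,\tau):=\rho_\eta(R_\tau),\qquad V_\eta(x):=\sup_\tau J_\eta(x,\tau).
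\]
When $\eta=0$, a rule with $\E\,\mathcal C_\tau=\infty$ is assigned the value $-\infty$.

\begin{assumption}\label{ass}
$0<\E D<\infty$. If $\eta>0$, then also $\E e^{\eta\delta\beta D}<\infty$.
\end{assumption}

For $\eta\ge0$ the moment condition cannot be weakened, since otherwise the rule $\tau\equiv1$ has infinite value. From any state, the chain reaches $[\theta,\infty)$ within $\theta$ steps with probability at least $((1-p)^\theta\PP(D\ge1))^\theta$. Hence every $\tau_\theta$ has a geometric tail.

\subsection{Threshold Optimality Without Regularization}

A direct computation gives $R_{t+1}-R_t=\delta^tG(X_t,A_t,D_t)$, where
\begin{equation}\label{eq:G}
G(x,A,D):=\delta\beta D+(1-\delta)\alpha-\bigl(c+(1-\delta)\beta\bigr)x-\delta(\beta+\gamma)A .
\end{equation}
We work with the stopping gap $h_\eta:=V_\eta-S$ and the operator
\[
\T_\eta h(x):=\rho_\eta\bigl(G(x,A(x),D)+\delta h(\hat X_x)\bigr).
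\]

\begin{theorem}[Optimal policy for every risk parameter]\label{thm:main}
Let $\eta\in\mathbb R$ and $\delta\in(0,1]$, and let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[(i)] (Threshold optimality) The gap is finite and satisfies $h_\eta=\max\{0,\T_\eta h_{\eta\delta}\}$. There is a finite $\theta^*(\eta)$ such that $h_\eta$ is strictly decreasing on $\{0,\dots,\theta^*(\eta)\}$ and vanishes from $\theta^*(\eta)$ on. The rule
\[
\tau^*:=\inf\{t\ge0:X_t\ge\theta^*(\eta\delta^t)\}
\]
is optimal from every initial state. The map $\lambda\mapsto\theta^*(\lambda)$ is nondecreasing on $(-\infty,\max\{\eta,0\}]$, so the boundary of $\tau^*$ is monotone in $t$ and eventually constant.

\item[(ii)] (Marginal condition) Suppose $\delta=1$ or $\eta=0$. Write $\theta^*=\theta^*(\eta)$ and $I(n):=J_\eta(n,\tau_{n+1})-S(n)$. Then
\[
I(n)>0\quad(n<\theta^*),\qquad I(n)\le-c\,(n-\theta^*)\quad(n\ge\theta^*).
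\]
For every $x$, the map $\theta\mapsto J_\eta(x,\tau_\theta)$ is nondecreasing up to $\theta^*$ and nonincreasing from $\theta^*$ on.

\item[(iii)] (Undiscounted risk aversion) Suppose $\delta=1$ and $\eta<0$. Then $h_\eta$ is the only function $h:\Zp\to\mathbb R$ with $h=\max\{0,\T_\eta h\}$. With Bernoulli arrivals, define $H$ by $H(0)=1$ and
\begin{equation}\label{eq:H}
H(x)=e^{-\eta cx}\,\E\bigl[e^{-\eta\gamma A(x)}H(\hat X_x)\bigr],\qquad x\ge0,
\end{equation}
solved successively for $H(x+1)$. Then $\theta^*=\min\{n:H(n+1)\le e^{\eta\beta}H(n)\}$.
\end{enumerate}
\end{theorem}

\subsection{Location of the Optimal Threshold}\label{sec:loc}

Let $\delta=1$. For a per-item reward $b$, put
\[
\Lambda(b):=\rho_\eta(bD),\qquad k(b):=c-\frac1\eta\log\bigl(1-p+pe^{-\eta(b+\gamma)}\bigr),\qquad \ell(b):=\frac{\Lambda(b)}{k(b)} .
\]
Expressions at $\eta=0$ are defined by continuity. By independence,
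\begin{equation}\label{eq:linear}
\rho_\eta\bigl(bD-(b+\gamma)A(x)\bigr)-cx=\Lambda(b)-xk(b).
\end{equation}
So $\ell(b)$ is the level at which waiting exactly one more period breaks even.

\noindent{\it The scaling regime.}
Let $p\downarrow0$ with $c=c_0p$, keeping $c_0>0$, $\alpha$, $\gamma$, $\eta$ and the law of $D$ fixed. For fixed $b\ge0$ with $\Lambda(b)<\infty$, we have $k(b)=pk_0(b)+O(p^2)$ and $\ell(b)=y(b)/p+O(1)$, where
\[
k_0(b):=c_0+\frac{1-e^{-\eta(b+\gamma)}}{\eta},\qquad y(b):=\frac{\Lambda(b)}{k_0(b)} .
\]

\noindent{\it The critical reward.}
For $\eta\ge0$, set $b^*:=\infty$. For $\eta<0$, the function $\Lambda$ is concave with $0<\Lambda(b)\le b\,\E D$ for $b>0$, and $k_0$ is positive, strictly convex and of exponential growth. Hence $\Lambda'k_0-\Lambda k_0'$ is strictly decreasing on $(0,\infty)$, and $y$ tends to zero at both ends of this interval. It follows that $y$ increases strictly up to a unique maximizer $b^*\in(0,\infty)$ and then decreases.

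\noindent{\it Second-order constants.}
Let $D^b$ have the tilted law $\PP(D^b=j)\propto e^{\eta bj}\PP(D=j)$. Let $W$ be the random walk from $0$ whose steps are distributed as $D^\beta$ minus an independent Poisson variable of mean $\mu$, and let $m$ be the expected depth of its minimum:
\[
\mu:=y(\beta)e^{-\eta(\beta+\gamma)},\qquad m:=-\E\inf_{t\ge0}W_t .
\]
For $\eta<0$, put
\[
\sigma^2:=\operatorname{Var}D^{b^*}+\E D^{b^*},\qquad L:=\Bigl(\frac{\sigma^2}{2|\eta|\,k_0(b^*)\,p}\Bigr)^{1/3}.
\]
Let $z_1=2.338\ldots$ be the first zero of $z\mapsto\Ai(-z)$; the second zero exceeds $4$. The Airy equation gives
\begin{equation}\label{eq:airy}
\Ai'(-z)^2+z\Ai(-z)^2=\int_{-\infty}^z\Ai(-s)^2\,ds>0 .
\end{equation}
Therefore $\Ai'(-z)/\Ai(-z)$ is strictly increasing on $(-\infty,z_1)$. Its range is $\mathbb R$, and we denote its inverse by $\zeta$. Thus $\zeta(0)=1.018\ldots$ and $\zeta(+\infty)=z_1$.

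\begin{theorem}[Threshold formulas and phase transition]\label{thm:asym}
Let $\delta=1$, and let Assumption~\ref{ass} hold. Parts (ii)--(iv) refer to the scaling regime.
\begin{enumerate}
\item[(i)] (Lower bound) For all $c$ and $p$, we have $\theta^*\ge\ell(b)$ for every $b\in[0,\beta]$.

\item[(ii)] (Below the critical reward) Fix $\beta<b^*$. Then $m<\infty$, and for each $\varepsilon>0$ and all small $p$,
\[
\lceil\ell(\beta)+m-\varepsilon\rceil\le\theta^*\le\lceil\ell(\beta)+m+\varepsilon\rceil .
\]

\item[(iii)] (Near and above the critical reward) Let $\eta<0$ and $T>0$. Uniformly over all $\beta\ge b^*-T/(|\eta|L)$,
\[
\theta^*=\frac{y(b^*)}{p}+L\,\zeta\bigl(|\eta|(\beta-b^*)L\bigr)+O(1).
\]
In particular, $\theta^*=y(b^*)/p+z_1L+O(1)$ for every fixed $\beta>b^*$.

\item[(iv)] (Breakdown level) Let $\eta<0$, and let $\bar\theta$ be the supremum of $\theta^*$ over $\beta>0$. Then $\bar\theta=y(b^*)/p+z_1L+O(1)$. For every $\beta$ and every $\theta>\bar\theta$, we have $J_\eta(\theta-1,\tau_\theta)=-\infty$. With Bernoulli arrivals, $J_\eta(x,\tau_\theta)=-\infty$ for all such $\theta$ and all $x<\theta$.
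\end{enumerate}
\end{theorem}

For fixed $\beta$, the theorem gives $p\theta^*\to y(\min\{\beta,b^*\})$. When $\beta>b^*$, the optimal threshold lies within a bounded number of items of the level at which the value becomes $-\infty$.

\begin{remark}[Discounted expected reward]\label{rem:disc}
Part (ii) also holds for $\eta=0$ and $\delta=1-d_0p$ with $d_0>0$ fixed, provided $\ell(\beta)$ and $\mu$ are replaced by
\[
\frac{\delta\beta\,\E D+(1-\delta)\alpha}{c+(1-\delta)\beta+\delta(\beta+\gamma)p}
\qquad\text{and}\qquad
\frac{\beta\,\E D}{c_0+(1+d_0)\beta+\gamma}.
\]
The proof in Section~\ref{sec:sub} covers this case.
\end{remark}

\subsection{Comparison with the Capped Surrogate}

Take Bernoulli arrivals, $\delta=1$ and $\eta<0$. For $\kappa>1$, let
\[
\rho^\kappa(Z):=\inf\Bigl\{\E_\QQ Z+\tfrac1{|\eta|}D_{\mathrm{KL}}(\QQ\,\|\,\PP):\ d\QQ/d\PP\le\kappa\Bigr\},
\]
and let $\T^\kappa$ be $\T_\eta$ with $\rho^\kappa$ in place of $\rho_\eta$. \citet[Theorem~3 and Corollary~1]{WP} show that $h=\max\{0,\T^\kappa h\}$ has exactly one bounded solution $h^\kappa$, and that its zero set is $\{x\ge\theta^\kappa\}$ for a finite $\theta^\kappa$. Their profitability assumption is immaterial here, because this equation does not involve $\alpha$ and the assumption holds when $\alpha<\beta$.

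\begin{theorem}[Effect of the cap]\label{thm:cap}
Assume Bernoulli arrivals, $\delta=1$ and $\eta<0$.
\begin{enumerate}
\item[(i)] (Fixed instance) We have $\theta^\kappa\ge\theta^*$ for all $\kappa>1$, and $h^\kappa=h_\eta$ for all sufficiently large $\kappa$.
\item[(ii)] (Fixed cap) Fix $\kappa>1$ and $\beta>0$. In the scaling regime, $\liminf_{p\downarrow0}\theta^\kappa/\theta^*>1$. If $\beta\ge b^*$, then for all small $p$,
\[
J_\eta(x,\tau_{\theta^\kappa})=-\infty\qquad\text{for every }x<\theta^\kappa .
\]
\end{enumerate}
\end{theorem}

\section{Numerical Study}\label{sec:num}

With Bernoulli arrivals, put $q':=qe^{\eta\beta}/(1-q+qe^{\eta\beta})$. In the setting of Theorem~\ref{thm:asym}(ii), the depth $U:=-\inf_tW_t$ has an exponential tail (Section~\ref{sec:sub}). It has the law of $(U-\xi)^+$, where $\xi$ is an independent step of $W$. Since $U-\xi\ge-1$, taking expectations of $x(x+1)$ gives
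\[
m=\frac{\mu^2+2\mu(1-q')}{2(q'-\mu)} .
\]
The baseline of \citet{WP} has $\alpha=100$, $\beta=10$, $\gamma=0.5$, $q=0.8$ and $c=p=0.01$. Table~\ref{tab} compares our formula with the thresholds they computed by recursion. It matches five of the six and differs by one in the remaining case.

\begin{table}[htbp]
\centering
\caption{The formula of Theorem~\ref{thm:asym}(ii) and Remark~\ref{rem:disc} at the baseline.}\label{tab}
\begin{tabular}{cccccc}
\toprule
$\eta$ & $\delta$ & $\ell(\beta)$ & $m$ & $\lceil\ell(\beta)+m\rceil$ & \citet{WP}\\
\midrule
0 & 0.99 & 41.69 & 0.34 & 43 & 43\\
0 & 1 & 69.57 & 3.65 & 74 & 73\\
0.05 & 1 & 91.02 & 0.66 & 92 & 92\\
0.10 & 1 & 114.98 & 0.23 & 116 & 116\\
0.15 & 1 & 140.69 & 0.09 & 141 & 141\\
0.25 & 1 & 194.36 & 0.02 & 195 & 195\\
\bottomrule
\end{tabular}
\end{table}

Their risk-averse cases are $\eta=-0.05,-0.1,-0.2,-0.5$. Choose $b<10$ with $e^{\eta b}=0.75,0.65,0.6,0.5$, respectively. In each case $y(b)>y(10)$, so the baseline reward lies above $b^*$. The values of $\ell(b)$ are $53.59$, $45.92$, $37.14$ and $24.85$. Theorems~\ref{thm:asym}(i) and~\ref{thm:cap}(i) therefore give $\theta^\kappa\ge\theta^*\ge54,46,38,25$ for every cap. The values $51,42,27,14$ reported for $\kappa=5$ in their Section~4.4 are below these bounds, so they do not solve the capped equation at this calibration.

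\section{Proof of Theorem~\ref{thm:main}}\label{sec:p1}

Lemma~\ref{lem:couple} is the coupling of \citet{WP}, applied to the gap. Lemma~\ref{lem:super} confines the continuation region to a finite set without using skip-freeness. Lemma~\ref{lem:verify} compares a candidate solution with every admissible rule. Write $\eta^+:=\max\{\eta,0\}$.

\begin{lemma}[Strict decrement]\label{lem:couple}
If $\lambda\le\eta^+$ and $h$ is bounded and nonincreasing, then $\T_\lambda h(x+1)\le\T_\lambda h(x)-c$ for all $x$.
\end{lemma}

\begin{lemma}[Supersolution with finite support]\label{lem:super}
There are $N<\infty$ and $u:\Zp\to[0,\infty)$, vanishing on $[N,\infty)$, such that $\T_\lambda u\le u$ for every $\lambda\le\eta^+$.
\end{lemma}

\begin{lemma}[Verification]\label{lem:verify}
Let $f_t:\Zp\to[0,\infty)$, $t\ge0$, be functions that are uniformly bounded if $\eta\ge0$. Let $\tau$ be admissible, and suppose that
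\begin{equation}\label{eq:ver}
\T_{\eta\delta^t}f_{t+1}(X_t)\le f_t(X_t)\qquad\text{on }\{t<\tau\}.
\end{equation}
\begin{enumerate}
\item[(a)] $J_\eta(x,\tau)\le S(x)+f_0(x)$.
\item[(b)] Equality holds in (a) if \eqref{eq:ver} is an equality, $f_\tau(X_\tau)=0$, and either $\eta<0$ or $\tau\le\tau_n$ for some $n$.
\end{enumerate}
Moreover, if $\delta=1$, then $R_t\to-\infty$ almost surely.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) For $\lambda\le\eta^+$, set $h^0_\lambda:=0$ and $h^{j+1}_\lambda:=\max\{0,\T_\lambda h^j_{\lambda\delta}\}$. By induction and Lemmas~\ref{lem:couple} and~\ref{lem:super}, $h^j_\lambda(x)$ is nondecreasing in $j$ and $\lambda$, nonincreasing in $x$, and at most $u(x)$. By dominated convergence, the limit $\bar h_\lambda$ satisfies $\bar h_\lambda=\max\{0,\T_\lambda\bar h_{\lambda\delta}\}$.

Let $\theta^*(\lambda)\le N$ be the first zero of $\bar h_\lambda$. It is nondecreasing in $\lambda$, and Lemma~\ref{lem:couple} shows that $\bar h_\lambda$ is strictly decreasing up to it. Apply Lemma~\ref{lem:verify} with $f_t=\bar h_{\eta\delta^t}$. Part (a) gives $V_\eta\le S+\bar h_\eta$. Part (b) shows that $\tau^*\le\tau_N$ attains this bound. The same argument applies with any $\lambda\le\eta^+$ in place of $\eta$, so $\bar h_\lambda=h_\lambda$.

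(ii) Here $\eta\delta=\eta$, and we write $h=h_\eta$ and $\T=\T_\eta$. Started from $n$, the rule $\tau_{n+1}$ continues for one period and then earns at most $V_\eta$. For $n\ge\theta^*$, Lemma~\ref{lem:couple} therefore gives
\[
I(n)\le\T h(n)\le\T h(\theta^*)-c(n-\theta^*)\le-c(n-\theta^*).
\]

For $n<\theta^*$, iterate $f\mapsto\one_{[0,n]}\max\{0,\T f\}$ from $0$. As in (i), the iterates increase to a nonincreasing fixed point $f\le h$. Suppose $f(n)=0$. Then $\T f\le0$ on $[n,\infty)$ by Lemma~\ref{lem:couple}, so $f=\max\{0,\T f\}$ everywhere. Hence $f$ dominates every $h^j_\eta$, which contradicts $h(n)>0$. Thus $f=\T f>0$ on $[0,n]$, and Lemma~\ref{lem:verify}(b) gives $I(n)=f(n)>0$.

The rules $\tau_n$ and $\tau_{n+1}$ differ only on the event $E:=\{X_{\tau_n}=n\}$. The strong Markov property gives
\[
\E_xe^{\eta R_{\tau_{n+1}}}=\E_x\bigl[e^{\eta R_{\tau_n}}\bigl(\one_{E^c}+e^{\eta I(n)}\one_E\bigr)\bigr]\qquad(\eta\ne0),
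\]
and $\E_xR_{\tau_{n+1}}=\E_xR_{\tau_n}+I(n)\,\E_x[\delta^{\tau_n};E]$ when $\eta=0$. The monotonicity claims follow from the sign of $I(n)$.

(iii) Let $f$ be a real-valued solution. Then $f\ge0$. Let $\tau$ be the first time at which $f(X_t)=0$. The process $\exp\{\eta(R_t+f(X_t))\}$, stopped at $\tau$, is a nonnegative martingale, so its paths are almost surely bounded. On the other hand, $R_t\to-\infty$. Also $\liminf_tX_t<\infty$ almost surely, by Fatou's lemma and the bound $\E_xX_t\le x+\E D/p$. So the paths are unbounded on $\{\tau=\infty\}$, and this event is null. Parts (a) and (b) of Lemma~\ref{lem:verify} now give $f=h_\eta$.

With Bernoulli arrivals, $H(x+1)$ has a positive coefficient in \eqref{eq:H}, and no higher state occurs there. The function $\tilde H:=e^{\eta(V_\eta-V_\eta(0))}$ satisfies \eqref{eq:H} for $x<\theta^*$, so $H=\tilde H$ on $[0,\theta^*]$. For $n<\theta^*$, part (i) gives $V_\eta(n+1)-V_\eta(n)<\beta$, that is, $H(n+1)>e^{\eta\beta}H(n)$. At $x=\theta^*$, the function $\tilde H$ satisfies \eqref{eq:H} with ``$\le$'' in place of ``$=$''. Hence $H(\theta^*+1)\le\tilde H(\theta^*+1)=e^{\eta\beta}H(\theta^*)$.
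\end{proof}

\section{Proof of Theorem~\ref{thm:asym}}\label{sec:p2}

Part (i) follows from \eqref{eq:linear} and the next lemma.

\begin{lemma}[Linear test functions]\label{lem:linear}
Let $\delta=1$ and $b\in[0,\beta]$, and let $(\rho,\theta)$ be either $(\rho_\eta,\theta^*)$ or $(\rho^\kappa,\theta^\kappa)$. Then some $x\le\theta$ satisfies $\rho\bigl(bD-(b+\gamma)A(x)\bigr)\le cx$.
\end{lemma}

For the other parts we determine the sign of $I(n)$ by a change of measure. Let $\PP^b$ be the law of the system with arrivals $D^b$ and abandonment probability
\[
p_b:=\frac{pe^{-\eta(b+\gamma)}}{1-p+pe^{-\eta(b+\gamma)}} .
\]
Put $\chi:=-\eta k(b)$ and $M_t:=\exp\{\chi\sum_{s<t}(X_s-\ell(b))\}$. By \eqref{eq:linear},
\begin{equation}\label{eq:tilt}
e^{\eta(b(X_t-X_0)-\mathcal C_t)}\,d\PP=M_t\,d\PP^b\qquad\text{on }\mathcal F_t .
\end{equation}
The time $\tau^+:=\tau_{n+1}$ is almost surely finite under both measures. Hence, for $\eta\ne0$,
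\begin{equation}\label{eq:ladder}
e^{\eta I(n)}=\E^b_n\bigl[M_{\tau^+}\,e^{\eta(\beta-b)(X_{\tau^+}-n)}\bigr].
\end{equation}

\subsection{Below the Critical Reward}\label{sec:sub}

\begin{proof}[Proof of Theorem~\ref{thm:asym}(ii) and Remark~\ref{rem:disc}]
Take $b=\beta$ and write $\ell=\ell(\beta)$. Let $\phi(v):=(e^{\chi v}-1)/\chi$. When $\eta=0$, take instead $\phi(v):=v$ and $M_t:=\delta^t$. Consider a sequence $p\downarrow0$ and integers $n$ with $n-\ell\to s\in\mathbb R$. We compute the limit of
\[
\Phi(n):=\sum_{t\ge0}\E^\beta_n\bigl[M_t\,\phi(X_t-\ell);\ \tau^+>t\bigr].
\]

\noindent{\it Step 1: a drift bound.}
There are $r>0$ and $\varrho<1$ such that, for all small $p$,
\begin{equation}\label{eq:drift}
\E^\beta_x\bigl[M_1e^{-r(X_1-x)}\bigr]\le\varrho,\qquad 0\le x\le n .
\end{equation}
For $\eta\ne0$, \eqref{eq:tilt} shows that the left side equals $\exp\{\eta(\Lambda(b')-xk(b'))\}$ with $b'=\beta-r/\eta$.
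\begin{itemize}
\item If $\eta>0$, choose $b'=-\gamma$. Then $\Lambda(b')<0$ and $k(b')=c>0$.
\item If $\eta<0$, choose $b'=b^*$. Then $\Lambda(b^*)-xk(b^*)\ge\Lambda(b^*)-nk(b^*)$, and the latter tends to $k_0(b^*)(y(b^*)-y(\beta))>0$.
\item If $\eta=0$, the left side is at most $\E e^{-rD}\exp\{np(e^r-1)\}$. Since $np\to\mu<\E D$, a small $r$ works.
\end{itemize}

\noindent{\it Step 2: the sign of $\Phi$.}
Iterating \eqref{eq:drift} gives
\begin{equation}\label{eq:dom}
\E^\beta_n[M_t;\ X_t=n-j,\ \tau^+>t]\le\varrho^te^{-rj}.
\end{equation}
Since $\chi n$ is bounded, $|\phi(n-j-\ell)|\le C(1+j)$ for $0\le j\le n$. So the series $\Phi(n)$ converges absolutely. For $\eta\ne0$, telescoping $M_{\tau^+}-1$ in \eqref{eq:ladder} gives $e^{\eta I(n)}-1=-\eta k(\beta)\Phi(n)$. For $\eta=0$, the mean of \eqref{eq:G} is a positive multiple of $\ell-x$, so $I(n)$ is a negative multiple of $\Phi(n)$. In both cases $I(n)$ and $\Phi(n)$ have opposite signs.

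\noindent{\it Step 3: the limit.}
Since $np_\beta\to\mu$, the first $t$ steps of $X-n$ under $\PP^\beta_n$ converge in law to those of $W$. On $\{\tau^+>t\}$ we have $M_t\le C^t$, and $M_t\to1$ along each fixed path of $X-n$. Let $\tau_W:=\inf\{t:W_t>0\}$. Dominated convergence in $(t,j)$, justified by \eqref{eq:dom}, gives
\[
\Phi(n)\longrightarrow\sum_{t\ge0}\E[s+W_t;\ \tau_W>t].
\]
Letting $p\downarrow0$ in \eqref{eq:drift} at $x=n$ gives $\E e^{-rW_1}\le\varrho$. Therefore $W_t\to\infty$, $\E\tau_W<\infty$, and $-\inf_tW_t$ has an exponential tail.

We finish with the duality lemma for random walks \citep[Section~XII.2]{Fel}. Reversing the first $t$ steps preserves $W_t$ and maps $\{\tau_W>t\}$ to $\{W_t=\min_{i\le t}W_i\}$. Time $t$ is the last time of the overall minimum exactly when, in addition, all later values exceed $W_t$. That event is independent of the first $t$ steps and has a probability $\pi_0$ that does not depend on $t$. Hence
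\[
\E f\bigl(\inf\nolimits_tW_t\bigr)=\pi_0\sum_{t\ge0}\E[f(W_t);\ \tau_W>t]
\]
for affine $f$. Taking $f=1$ gives $\pi_0=1/\E\tau_W$, and so $\Phi(n)\to(s-m)\,\E\tau_W$.

By passing to convergent subsequences, we conclude that for all small $p$, $I(n)<0$ at $n=\lceil\ell+m+\varepsilon\rceil$ and $I(n)>0$ at $n=\lceil\ell+m-\varepsilon\rceil-1$. Theorem~\ref{thm:main}(ii) completes the proof.
\end{proof}

\subsection{Near and Above the Critical Reward}

Let $\eta<0$ and take $b=b^*$. Write
\[
\ell:=\ell(b^*),\qquad z_x:=\frac{x-\ell}{L},\qquad \omega:=|\eta|(\beta-b^*),\qquad \Omega:=\omega L\ge-T,
\]
and
\[
\K w(x):=e^{\chi(x-\ell)}\,\E^{b^*}_xw(X_1).
\]
The operator $\K$ does not depend on $\beta$, and neither does any constant below. All statements hold for $L$ sufficiently large. We identify a function $F$ on $\mathbb R$ with the function $x\mapsto F(z_x)$.

The first-order condition for $b^*$ reads $\E D^{b^*}=y(b^*)e^{-\eta(b^*+\gamma)}$, and the right side is $\ell p_{b^*}+O(p)$. So the tilted chain has almost no drift near $\ell$. Recall that $p$ is a constant multiple of $L^{-3}$. Under $\PP^{b^*}_x$, uniformly over states with $z=z_x\le3$, the step $\xi:=X_1-x$ satisfies
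\begin{equation}\label{eq:moments}
\E\xi=O\Bigl(\frac{1+|z|}{L^2}\Bigr),\qquad
\E\xi^2=\sigma^2+O\Bigl(\frac{1+|z|}{L^2}\Bigr),\qquad
\E e^{r_0|\xi|}=O(1),
\end{equation}
where $r_0:=|\eta|b^*$. The last bound holds because $\E e^{r_0D^{b^*}}=1/\E e^{-r_0D}$ and $xp_{b^*}$ is bounded. The definition of $L$ also gives
\begin{equation}\label{eq:chi}
\chi L=\frac{\sigma^2}{2L^2}+O(L^{-5}).
\end{equation}

\begin{lemma}[Barrier principle]\label{lem:barrier}
Let $n\in\Zp$, and let $w:\Zp\to\mathbb R$ satisfy $w(x)=O(e^{r_0x})$.
\begin{enumerate}
\item[(a)] Suppose $\K w\ge w$ on $[0,n]$, $w(n)=1$, and $w(n+j)\le e^{-\omega j}$ for all $j\ge1$. Then $\theta^*\le n$.
\item[(b)] Suppose $w\ge0$ and $\K w\le w$ on $[0,n]$, $w(n)<1$, and $w(n+j)\ge e^{-\omega j}$ for all $j\ge1$. Then $\theta^*>n$.
\end{enumerate}
\end{lemma}

Let $F_0\in C^3(\mathbb R)$ equal $\Ai(-z)$ for $z\le3$, be negative on $[3,\infty)$, and be constant for large $z$. The next lemma perturbs $F_0$ into an exact subsolution and an exact supersolution.

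\begin{lemma}[Airy barriers]\label{lem:airy}
There are $B>0$ and $g\in C^3(\mathbb R)$, both independent of $p$, with $g(z)=e^z$ for $z\le-4$ and for large $z$, such that $F_\pm:=F_0\pm Bg/L$ satisfy
\[
\K F_+-F_+\le-L^{-3}e^{z_x},\qquad \K F_--F_-\ge0
\]
at every state $x$ with $z_x\le3$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:asym}(iii)]
Since $\ell=y(b^*)/p+O(1)$, it suffices to show that $\theta^*=\ell+L\zeta(\Omega)+O(1)$.

\smallskip
\noindent{\it Step 1: the shape of the barriers.}
Fix $Z\ge4$ with $\zeta(-T)\ge-Z+2$. For $i\in\{0,+,-\}$, let $\varphi_i$ be the Pr\"ufer angle of $F_i$ on $[-Z,3]$. This is the continuous polar angle of $(F_i,-F_i')$ with $|\varphi_i(-Z)|<\pi/2$. It satisfies
\[
\varphi_i'=\frac{F_i'^2-F_iF_i''}{F_i^2+F_i'^2}.
\]
We have $F_\pm=F_0+O(1/L)$ in $C^2[-Z,3]$. By \eqref{eq:airy}, there is therefore $c_1>0$ such that
\begin{equation}\label{eq:angle}
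\varphi_i'\ge c_1,\qquad \varphi_\pm=\varphi_0+O(1/L),\qquad \varphi_0(\zeta(\Omega))=\arctan\Omega,\qquad \varphi_0(z_1)=\frac\pi2 .
\end{equation}
Each $F_\pm$ has exactly one zero in $[-Z,3]$. It is positive and strictly log-concave before this zero and negative after it. Also $F_-<0$ on $[3,\infty)$, because $g$ is bounded below. Finally, \eqref{eq:angle} gives
\begin{equation}\label{eq:zetatail}
0<z_1-\zeta(\Omega)\le\frac{1}{c_1\Omega}\qquad(\Omega>0).
\end{equation}
This shows that the statement for fixed $\beta>b^*$ follows from the uniform one.

\smallskip
\noindent{\it Step 2: the upper bound.}
Let $z_-$ solve $\varphi_-(z_-)=\arctan\Omega$. By \eqref{eq:angle}, $z_-=\zeta(\Omega)+O(1/L)$. On $[-Z,\infty)$, the function $F_-(z)e^{\Omega z}$ increases up to $z_-$, then decreases to zero, and is negative afterwards.

Let $n$ maximize $F_-(z_x)e^{\omega x}$ over the states with $z_x\ge-Z$. Then $F_-(z_n)>0$, $z_n<3$, and $n\le\ell+Lz_-+1$. By Lemma~\ref{lem:airy}, the function $w:=F_-/F_-(z_n)$ satisfies the hypotheses of Lemma~\ref{lem:barrier}(a). Hence $\theta^*\le\ell+L\zeta(\Omega)+O(1)$.

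\smallskip
\noindent{\it Step 3: constants for the lower bound.}
The chain can jump beyond the zero of $F_+$, so we must add a term that compensates for the overshoot. Write $e_r(x):=e^{rx}$. By \eqref{eq:moments}, \eqref{eq:chi} and the inequality $e^v\ge1+v+v^2/2+v^3/6$, we can fix $r\in(0,r_0/2)$ and $c_2,C_2>0$ such that
\begin{equation}\label{eq:er}
\K e_r\ge(1+c_2)e_r\quad(-Z\le z_x\le3),\qquad \K e_{2r}\le C_2e_{2r}\quad(z_x\le3).
\end{equation}
Put $\nu:=1+C_2/c_2$.

Consider any $n$ with
\begin{equation}\label{eq:ncond}
-Z+1\le z_n\le z_1,\qquad F_+(z_n)\ge1/L,
\end{equation}
and set $\omega_n:=-F_+'(z_n)/(LF_+(z_n))=L^{-1}\tan\varphi_+(z_n)$. On $[-Z,3]$ we have $F_+''+zF_+=O(1/L)$, so $F_+''(z_n)=O(F_+(z_n))$. On $[-Z,\infty)$ we have $F_+'''(z)=O(e^z)$. Taylor's theorem therefore gives
\[
\frac{F_+(z_{n+j})}{F_+(z_n)}=1-\omega_nj+O\bigl(L^{-2}j^3e^{j/L}\bigr),\qquad j\ge1 .
\]
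So there is $C_3>0$ such that, for all such $n$, all $j\ge1$ and all $|\omega|\le r/2$,
\begin{equation}\label{eq:taylor}
\frac{F_+(z_{n+j})}{F_+(z_n)}\ge1-\omega_nj-C_3L^{-2}e^{rj},\qquad
e^{-\omega j}\le1-\omega j+C_3\omega^2e^{rj}.
\end{equation}
By log-concavity, $F_+\ge\min\{F_+(-Z),F_+(z_n)\}\ge c_3F_+(z_n)$ on $[-Z,z_n]$, for a constant $c_3\in(0,1)$.

Put $C_4:=C_3(\nu+1)^2/4$. Fix $\omega_0\in(0,r/2]$ with $2C_3\nu\omega_0^2\le c_3$ and $C_4\omega_0\le1/4$. In Steps 4 and 5 we assume $\omega\le\omega_0$. Since $\omega\ge-T/L$, this gives $|\omega|\le\omega_0$.

\smallskip
\noindent{\it Step 4: the choice of $n$.}
Let $\Omega':=\Omega-C_4(1+\Omega^2)/L$. Then $\Omega-\Omega'\le(1+|\Omega|)/4\le\frac12\sqrt{1+\Omega^2}$. Hence $1+v^2\ge(1+\Omega^2)/4$ for $v\in[\Omega',\Omega]$, and
\[
\arctan\Omega-\arctan\Omega'\le4C_4/L .
\]
Take $n:=\lfloor\ell+L\zeta(\Omega)\rfloor-N_1$, where $N_1$ is a large integer independent of $p$ and $\beta$. On $[-Z,z_1]$, the function $F_0$ is at least a positive multiple of $z_1-z$, so \eqref{eq:ncond} holds. By \eqref{eq:angle}, a large $N_1$ also ensures $\varphi_+(z_n)\le\arctan\Omega'$. Equivalently,
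\begin{equation}\label{eq:gap}
\omega-\omega_n\ge C_4(L^{-2}+\omega^2).
\end{equation}

\smallskip
\noindent{\it Step 5: the supersolution.}
Let $d:=C_3(L^{-2}+\omega^2)$, so that $d\nu\le c_3$. Define
\[
v(x):=e^{2r(x-n)}-\nu e^{r(x-n)},\qquad w(x):=\frac{F_+(z_x)}{F_+(z_n)}+d\,v(x).
\]
Then $w(n)=1-d(\nu-1)<1$. We check the other hypotheses of Lemma~\ref{lem:barrier}(b) in three regions.
\begin{itemize}
\item Let $x=n+j$ with $j\ge1$. By \eqref{eq:taylor} and \eqref{eq:gap},
\[
w(n+j)-e^{-\omega j}\ge(\omega-\omega_n)j+d\bigl(e^{2rj}-(\nu+1)e^{rj}\bigr)\ge(\omega-\omega_n)-\frac{d(\nu+1)^2}{4}\ge0 .
\]
\item Let $x\le n$ with $z_x\ge-Z$. By \eqref{eq:er}, $\K v-v\le(C_2-\nu c_2)e^{r(x-n)}\le0$. With Lemma~\ref{lem:airy}, this gives $\K w\le w$. Also $w\ge c_3-d\nu\ge0$.
\item Let $z_x<-Z$. Then $z_x-z_n\le-1$, so $e^{r(x-n)}\le e^{z_x+Z+1-rL}\le L^{-4}e^{z_x}$. Hence
\[
\K v-v\le(C_2+\nu)L^{-4}e^{z_x},\qquad v\ge-\nu L^{-4}e^{z_x}.
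\]
In this region $\K F_+-F_+\le-L^{-3}e^{z_x}$ and $F_+\ge Be^{z_x}/L$. Since $d\le1$ and $F_+(z_n)=O(1)$, we again get $\K w\le w$ and $w\ge0$.
\end{itemize}
Thus $\theta^*>n\ge\ell+L\zeta(\Omega)-N_1-1$.

\smallskip
\noindent{\it Step 6: large rewards.}
If $\omega>\omega_0$, the function $w$ built for $\omega_0$ still satisfies the hypotheses of Lemma~\ref{lem:barrier}(b), because $e^{-\omega j}\le e^{-\omega_0j}$. By \eqref{eq:zetatail}, $L\zeta(\omega_0L)\ge L\zeta(\Omega)-1/(c_1\omega_0)$. So the lower bound holds in this case too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:asym}(iv)]
We have
\[
e^{\eta I(n)}=\E_n\exp\bigl\{|\eta|\,\mathcal C_{\tau^+}-|\eta|\beta(X_{\tau^+}-n)\bigr\},\qquad X_{\tau^+}-n\ge1 .
\]
So $I(n)$, and hence $\theta^*$, is nondecreasing in $\beta$. Letting $\beta\to\infty$ in part (iii) gives the formula for $\bar\theta$.

If the expectation above is finite for one $\beta$, it tends to $0$ as $\beta\to\infty$, by dominated convergence. Then $I(n)>0$ for large $\beta$, and so $n<\bar\theta$. Consequently, $I(\theta-1)=-\infty$ for every $\beta$ whenever $\theta>\bar\theta$. With Bernoulli arrivals, a path started at $x<\theta$ visits $\theta-1$ before $\tau_\theta$. The strong Markov property at that visit gives the last claim.
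\end{proof}

\section{Proof of Theorem~\ref{thm:cap}}\label{sec:p3}

For a bounded variable $Z$, let $d\PP_Z\propto e^{\eta Z}d\PP$. For every $\QQ\ll\PP$, expanding the relative entropy gives the Gibbs identity
\begin{equation}\label{eq:gibbs}
\E_\QQ Z+\tfrac1{|\eta|}D_{\mathrm{KL}}(\QQ\,\|\,\PP)=\rho_\eta(Z)+\tfrac1{|\eta|}D_{\mathrm{KL}}(\QQ\,\|\,\PP_Z).
\end{equation}
Thus $\rho^\kappa(Z)\ge\rho_\eta(Z)$, with equality if $d\PP_Z/d\PP\le\kappa$.

\begin{proof}[Proof of Theorem~\ref{thm:cap}]
(i) We have $\T_\eta h^\kappa\le\T^\kappa h^\kappa\le h^\kappa$. Lemma~\ref{lem:verify}(a) gives $h_\eta\le h^\kappa$, and so $\theta^*\le\theta^\kappa$.

The transitions from the states $x\le\theta^*$ have finitely many atoms. Hence $\T^\kappa h_\eta=\T_\eta h_\eta$ on $[0,\theta^*]$ for large $\kappa$. Next, $\rho^\kappa(Z)$ depends only on the law of $Z$. Indeed, replacing a density by its conditional expectation given $Z$ preserves the cap and $\E_\QQ Z$, and does not increase the entropy. Since $\rho^\kappa$ is also monotone and commutes with constants, the proof of Lemma~\ref{lem:couple} applies to $\T^\kappa$. It gives $\T^\kappa h_\eta(x)\le\T^\kappa h_\eta(\theta^*)\le0$ for $x\ge\theta^*$. So $h_\eta$ is a bounded solution of the capped equation, and it equals $h^\kappa$.

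(ii) Let $b:=\min\{\beta,b^*\}$ and $Z_x:=bD-(b+\gamma)A(x)$. By Theorem~\ref{thm:asym}, $p\theta^*\to y(b)$. Under $\PP_{Z_x}$, the variable $A(x)$ is $\operatorname{Binomial}(x,p_b)$. Write $\vartheta:=e^{|\eta|(b+\gamma)}>1$. For fixed $j$, uniformly over $s:=px\in[y(b)/2,2y(b)]$,
\[
\PP_{Z_x}(A(x)=j)-\kappa\,\PP(A(x)=j)=\frac{e^{-s}s^j}{j!}\bigl(\vartheta^je^{-s(\vartheta-1)}-\kappa\bigr)+o(1).
\]
For a large fixed $j$ and all small $p$, this is bounded below by a positive constant. So every feasible $\QQ$ is at a total variation distance from $\PP_{Z_x}$ that is bounded away from zero. By Pinsker's inequality, \eqref{eq:gibbs} and \eqref{eq:linear}, there is $\Delta>0$, independent of $p$, with
\[
\rho^\kappa(Z_x)-cx\ge\Lambda(b)-xk(b)+\Delta
\]
on this range of $x$. For $px<y(b)/2$ and small $p$, the left side is at least $\Lambda(b)-xk(b)>0$. Therefore $\rho^\kappa(Z_x)>cx$ whenever $p$ is small and
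\[
px\le y':=\min\Bigl\{2y(b),\ y(b)+\frac{\Delta}{2k_0(b)}\Bigr\}.
\]
Lemma~\ref{lem:linear} gives $p\theta^\kappa>y'>y(b)$, which proves the first claim. If $\beta\ge b^*$, then $p\bar\theta\to y(b)$, so $\theta^\kappa>\bar\theta$ for small $p$. Theorem~\ref{thm:asym}(iv) gives the second claim.
\end{proof}

\section{Concluding Remarks}\label{sec:end}

The entropic batching problem has a threshold solution without any regularization, for general arrivals satisfying Assumption~\ref{ass}. In the undiscounted scaling regime, risk aversion imposes a largest viable batch size that does not depend on the reward. Above the critical reward, the optimal threshold is within a bounded distance of that size. An approximation that overestimates the threshold, as a fixed cap does, can therefore have value $-\infty$.

Several questions remain. We have not identified the bounded term in Theorem~\ref{thm:asym}(iii). The moving boundary of the discounted risk-sensitive problem is shown to be optimal, but its asymptotics are not determined. Repeated clearing under the entropic criterion is not treated here.

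\appendix
\section{Supporting Proofs for Section~\ref{sec:p1}}

\begin{proof}[Proof of Lemma~\ref{lem:couple}]
Add one item to the buffer, so that $A(x+1)-A(x)\in\{0,1\}$. Then $\hat X_{x+1}\ge\hat X_x$, and \eqref{eq:G} decreases by at least $c$. The argument of $\rho_\lambda$ therefore decreases by at least $c$ on every outcome. Both sides are finite by Assumption~\ref{ass}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:super}]
It suffices to treat $\lambda=\eta^+$. Put $B_0:=\rho_\lambda(\delta\beta D)+(1-\delta)\alpha$.

If $\delta<1$, take $u(x):=(B_0/(1-\delta)-cx)^+$. Then $\T_\lambda u(x)\le B_0-cx+\delta B_0/(1-\delta)\le u(x)$.

If $\delta=1$, take $u(x):=\beta(N-x)^++\frac c2\one_{\{x=0\}}$ with $N\ge1$. Since $D\le\hat X_x\le x+D$,
\[
\T_\lambda u(x)\le\beta(N-x)^+-cx+\rho_\lambda\Bigl(\beta\min\{D,(x+D-N)^+\}+\tfrac c2\one_{\{D=0\}}\Bigr).
\]
The last term is at most $B_0+c/2$. This settles the states with $cx\ge B_0+c/2$, for every $N$. At each of the finitely many other states, dominated convergence shows that the last term tends to $\rho_\lambda(\frac c2\one_{\{D=0\}})<c/2$ as $N\to\infty$. Since $c/2-cx\le\frac c2\one_{\{x=0\}}$, a large $N$ works.
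\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:verify}]
\emph{Path bounds.} Suppose $\delta=1$. Let $D_s^{(j)}$ count the items that arrive in period $s$ and survive the next $j$ periods. These variables are i.i.d.\ in $s$, and for $t\ge j$,
\[
X_t\le X_0+\sum_{s<t}D^{(j)}_s+\sum_{t-j\le s<t}D_s .
\]
The strong law gives $\limsup_tX_t/t\le(1-p)^j\E D$ for every $j$, so $X_t/t\to0$. Since $X_{s+1}\ge D_s$, we also have $\liminf_t\mathcal C_t/t\ge c\,\E D>0$. Hence $R_t\to-\infty$.

In particular, $\Gamma:=\sup_{t\ge0}(R_t-R_0)$ is almost surely finite when $X_0=0$. This also holds for $\delta<1$, because then $\Gamma\le\sum_t\delta^t(\beta D_t+\alpha)$.

Now let $Y_t:=R_t+\delta^tf_t(X_t)\ge R_t$. By \eqref{eq:ver}, the conditional certainty equivalent of $Y_{t+1}$ given $\mathcal F_t$ is at most $Y_t$ on $\{t<\tau\}$. Under the hypotheses of (b), it equals $Y_t$, and $Y_\tau=R_\tau$.

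\emph{Case $\eta>0$.} The process $e^{\eta Y_{t\wedge\tau}}$ is a nonnegative supermartingale, and Fatou's lemma gives (a). In (b) it is a martingale. On $\{t<\tau\}$ we have $X_t<n$, so $Y_t$ is bounded above by a constant. Thus $\E[e^{\eta Y_t};\tau>t]\to0$, which gives equality.

\emph{Case $\eta=0$.} We may assume $\E\,\mathcal C_\tau<\infty$; in (b) this follows from the geometric tail of $\tau_n$. The supermartingale $Y_{t\wedge\tau}$ is bounded below by $-\alpha-\mathcal C_\tau$, so Fatou's lemma gives (a). In (b) it is a martingale, and $|Y_t|\le C+\mathcal C_\tau$ on $\{t<\tau\}$. Thus $\E[Y_t;\tau>t]\to0$, which gives equality.

\emph{Case $\eta<0$.} For (a), we may assume $\E e^{\eta R_\tau}<\infty$. Iterating conditional expectations of nonnegative variables gives
\begin{equation}\label{eq:sub}
e^{\eta Y_0}\le\E e^{\eta Y_{t\wedge\tau}}\le\E[e^{\eta R_\tau};\tau\le t]+\E[e^{\eta R_t};\tau>t].
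\end{equation}
Consider the subsystem consisting of the items that arrive in periods $t,t+1,\dots$. It starts empty and is independent of $\mathcal F_t$. Let $\Gamma_t\ge0$ be its copy of $\Gamma$. The function \eqref{eq:G} is decreasing in $x$ and $A$, so on $\{\tau>t\}$ we have $R_\tau-R_t\le\delta^t\Gamma_t\le\Gamma_t$. Therefore
\[
\E_0e^{\eta\Gamma}\cdot\E[e^{\eta R_t};\tau>t]\le\E[e^{\eta R_\tau};\tau>t]\longrightarrow0 .
\]
Since $\E_0e^{\eta\Gamma}>0$, the last term of \eqref{eq:sub} tends to zero, and (a) follows. In (b), the first inequality in \eqref{eq:sub} is an equality. Fatou's lemma then gives $\E e^{\eta R_\tau}\le e^{\eta Y_0}$, which is the reverse of (a).
\end{proof}

\section{Supporting Proofs for Section~\ref{sec:p2}}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Let $V$ be $S+h_\eta$ or $S+h^\kappa$, as appropriate. The function $x\mapsto V(x)-bx$ is nondecreasing on $[\theta,\infty)$, so it has a global minimizer $x\le\theta$. At this point $V(\hat X_x)\ge V(x)+b(D-A(x))$. The Bellman equation gives
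\[
V(x)\ge\rho\bigl(V(\hat X_x)-\gamma A(x)\bigr)-cx\ge V(x)+\rho\bigl(bD-(b+\gamma)A(x)\bigr)-cx .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:barrier}]
For $x\le n$, let $\Psi(x):=\E^{b^*}_x[M_{\tau^+}e^{-\omega(X_{\tau^+}-n)}]\in(0,\infty]$. By \eqref{eq:ladder} and Theorem~\ref{thm:main}(ii), $\theta^*>n$ if and only if $\Psi(n)<1$.

In (b), the process $M_tw(X_t)$ stopped at $\tau^+$ is a nonnegative supermartingale. Fatou's lemma gives $\Psi(n)\le w(n)<1$.

In (a), we may assume $\Psi(n)<\infty$. The Markov property gives
\[
\min_{x\le n}\Psi(x)\cdot\E^{b^*}_n[M_t;\tau^+>t]\le\E^{b^*}_n\bigl[M_{\tau^+}e^{-\omega(X_{\tau^+}-n)};\tau^+>t\bigr]\longrightarrow0 .
\]
The stopped process is now a submartingale, so
\[
1=w(n)\le\Psi(n)+\max_{x\le n}|w(x)|\cdot\E^{b^*}_n[M_t;\tau^+>t].
\]
Letting $t\to\infty$ gives $\Psi(n)\ge1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:airy}]
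Throughout, $z=z_x\le3$. Let $F\in C^3(\mathbb R)$ satisfy $|F^{(i)}(s)|\le Ce^{2s}$ for all $s$ and $0\le i\le3$. Taylor's theorem and \eqref{eq:moments} give
\[
\E F(z+\xi/L)=F(z)+\frac{\sigma^2}{2L^2}F''(z)+O\bigl(L^{-3}(1+|z|)e^{2z}\bigr).
\]
By \eqref{eq:chi}, $e^{\chi Lz}=1+\sigma^2z/(2L^2)+O(L^{-4}(1+z^2))$. Any polynomial times $e^{z}$ is bounded on $(-\infty,3]$. Multiplying the two expansions therefore gives
\begin{equation}\label{eq:consistent}
\K F-F=\frac{\sigma^2}{2L^2}\bigl(F''+zF\bigr)+O(L^{-3}e^z).
\end{equation}
This applies to $F_0$, because $\Ai$ and its derivatives decay faster than any exponential at $+\infty$. Since $F_0''+zF_0=0$ for $z\le3$, we obtain $\K F_0-F_0=O(L^{-3}e^z)$.

Let $g_1$ vanish on $(-\infty,-4]$ and solve
\[
g_1''+zg_1=-(z+4)^2e^z\quad\text{on }[-4,3],\qquad g_1(-4)=g_1'(-4)=0 .
\]
Then $g_1$ is of class $C^3$ on $(-\infty,3]$. Extend it to a compactly supported $C^3$ function, so that \eqref{eq:consistent} applies to it. Put $g_0(z):=e^z$ and $g:=g_0+g_1$. The inequality $\log v\le v-1$, together with \eqref{eq:moments} and \eqref{eq:chi}, gives
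\[
\K g_0=g_0\,e^{\chi Lz}\,\E e^{\xi/L}\le g_0\exp\Bigl\{\frac{\sigma^2}{2L^2}\Bigl(z+1+O\Bigl(\frac{1+|z|}{L}\Bigr)\Bigr)\Bigr\}.
\]
For $z\le-4$, the exponent is at most $-\sigma^2/L^2$, so $\K g_0-g_0\le-\sigma^2e^z/(2L^2)$. In this range, \eqref{eq:consistent} gives $\K g_1-g_1=O(L^{-3}e^z)$. For $-4\le z\le3$, the two estimates combine to give
\[
\K g-g\le\frac{\sigma^2}{2L^2}\bigl(z+1-(z+4)^2\bigr)e^z+O(L^{-3}e^z),
\]
and $z+1-(z+4)^2\le-1$. In both ranges, $\K g-g\le-\sigma^2e^z/(4L^2)$ for large $L$. The lemma follows by choosing $B$ so that $B\sigma^2/4$ exceeds the constant in the bound on $\K F_0-F_0$ by at least $1$.
\end{proof}

\end{document}
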